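# A Short Proof of No Edge of Stability in Rank-1 Linear Models with One Datapoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a large learning rate often lowers the training loss while making it oscillate, a behavior known as Edge of Stability. Kapoor & Ge (2026) proved that this cannot happen when a two-layer rank-1 linear model with coupled initialization is trained on one datapoint with logistic loss: the loss has at most one local maximum. Their proof follows the iterates through four regions of the phase space. We give a short proof that looks at only three consecutive iterates. If the loss began to rise at the middle one, the update rule would bend the trajectory in one direction, while the level curve of the loss, a hyperbola, would force it to bend in the other. The same argument covers every differentiable convex loss with negative derivative and every nonincreasing learning rate schedule. We also show that the coupled initialization cannot be dropped.

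## 1 Introduction

The classical guarantee for gradient descent is the descent lemma: if the eigenvalues of the Hessian are at most $\beta$, then a step with learning rate $\eta\le 2/\beta$ cannot increase the loss. Neural networks are routinely trained outside this regime. Cohen et al. (2021) observed that the top eigenvalue tends to climb to about $2/\eta$, after which the loss rises and falls repeatedly. They named this regime Edge of Stability.

Small models help to identify what such oscillation requires. For classification, Kapoor & Ge (2026) consider the model $\mathbf{x}\mapsto q^Tuv^T\mathbf{x}$ with logistic loss and initialization $u_0=q_0$. They find oscillation with two datapoints, and their Theorem 4.2 rules it out with one datapoint at every learning rate. The loss need not be monotone in that setting, so the theorem does not follow from a descent inequality. Their proof uses a partition of the phase space, ten lemmas, two corollaries, and a case analysis over the starting region.

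### 1.1 Our Contributions

We prove the one datapoint theorem in full from a single lemma: a step that does not raise the loss is never followed by a step that does. The lemma is proved by comparing the slopes of two line segments. It requires no case analysis, no description of the set where the loss rises, and no outside results. The whole proof, starting from the gradient updates, is in Appendices A.1 and A.2.

We then determine which assumptions matter. The logistic formula and the constant learning rate can both be relaxed without changing the proof. In contrast, an explicit example shows that the theorem fails without $u_0=q_0$.

## 2 Related Work

We begin with work on the general phenomenon. Lewkowycz et al. (2020) describe the catapult phase, in which the loss grows early in training and then falls. Cohen et al. (2021) document sustained oscillation across many architectures, and Damian et al. (2023) explain its stability through third-order terms of the loss.

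Among specific models with squared loss, Zhu et al. (2023) analyze a scalar network under a coupled initialization. Kalra et al. (2025) show that a two-layer linear network can reach Edge of Stability on a single datapoint. For logistic loss, Wu et al. (2023) prove convergence of logistic regression on separable data at large learning rates, and Huang et al. (2020) study the catapult phase of linear networks.

The closest work is Kapoor & Ge (2026), which contains the theorem and the only earlier proof known to us. We take from it the reduction to two variables, the monotonicity of one of them, and the idea of comparing gradient coefficients across a step at which the loss does not rise. We derive each of these again below, and Section 5 compares the two proofs.

## 3 Preliminaries and Notation

This section fixes the setting, which is that of Kapoor & Ge (2026).

### 3.1 Model and Data

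The parameters are $q,u\in\mathbb{R}^h$ and $v\in\mathbb{R}^d$. The training set is one pair $(\mathbf{x},y)$ with $\mathbf{x}\in\mathbb{R}^d$ and $y\in\{\pm1\}$. If $\mathbf{x}=0$ the loss is constant and there is nothing to prove, so we assume $s=\|\mathbf{x}\|_2^2>0$. At time $t$, write

$$
a_t=q_t^Tu_t,\qquad b_t=v_t^Ty\mathbf{x},\qquad z_t=a_tb_t,\qquad g_t=\frac{\eta}{1+e^{z_t}}>0 .
$$

The loss is $L_t=\log(1+e^{-z_t})$. Both $L_t$ and $g_t$ are strictly decreasing functions of the margin $z_t$. Gradient descent with learning rate $\eta>0$ reads

$$
q_{t+1}=q_t+g_tb_t\,u_t,\qquad u_{t+1}=u_t+g_tb_t\,q_t,\qquad v_{t+1}=v_t+g_ta_t\,y\mathbf{x}. \tag{1}
$$

The coupled initialization $u_0=q_0$ is part of the model (Kapoor & Ge, 2026, Section 3.1). We assume it everywhere except in Claim 4.4.

### 3.2 Definitions

**Definition 1** (Local Maximum). The loss has a local maximum at time $t\ge1$ if $L_{t-1}<L_t$ and $L_{t+1}<L_t$.

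Edge of Stability in the sense of Kapoor & Ge requires at least two local maxima.

## 4 Analysis of Gradient Descent Dynamics

We state the theorem together with the two facts that give it, and then examine its assumptions.

### 4.1 One Training Datapoint

The pair $(b_t,a_t)$ evolves as a closed system in the plane.

**Claim 4.1** (Planar System). *For every $t\ge 0$, we have $a_t\ge0$ and*

$$
b_{t+1}-b_t=g_ta_t\,s,\qquad a_{t+1}-a_t=g_ta_t\,b_t(2+g_tb_t). \tag{2}
$$

The two increments share the factor $g_ta_t$. This factor cancels from the slope of a step, which makes consecutive slopes easy to compare. The comparison yields the following lemma.

**Lemma 4.2** (No Rebound). *For every $t\ge1$, if $L_t\le L_{t-1}$, then $L_{t+1}\le L_t$.*

Iterating the lemma gives Theorem 4.2 of Kapoor & Ge (2026).

**Theorem 4.3** (No Edge of Stability with One Datapoint). *For every datapoint $(\mathbf{x},y)$, every $\eta>0$, and every initialization with $u_0=q_0$, the loss sequence $(L_t)_{t\ge0}$ has at most one local maximum.*

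The proofs are in Appendices A.1 and A.2.

### 4.2 Role of the Assumptions

The argument uses only monotonicity properties of $L_t$ and $g_t$. It therefore applies to other losses, including the exponential loss.

**Corollary 4.3.1.** *Theorem 4.3 holds for $L_t=\ell(z_t)$ whenever $\ell:\mathbb{R}\to\mathbb{R}$ is convex and differentiable with $\ell'<0$, and for any learning rates $\eta_0\ge\eta_1\ge\dots>0$.*

The assumption on the initialization, however, is needed.

**Claim 4.4** (Uncoupled Initialization). *For logistic loss with $h=d=1$ and $\mathbf{x}=y=1$, there are a constant learning rate and an initialization with $u_0\ne q_0$ and $q_0\neq 0$ for which the loss has local maxima at $t=1$ and $t=3$.*

These two statements are proved in Appendix A.3. Neither is used for Theorem 4.3.

## 5 Difference Between the Two Proofs

We now compare our argument with that of Kapoor & Ge (2026). Lemma numbers refer to the version of their paper that gives the proof in Appendix C.1.3. The arXiv version gives it in Appendix B.1.3.

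**Quantity Studied** Kapoor & Ge expand $z_{t+1}-z_t$ to characterize the states at which the loss rises (Lemma C.7). They then show, in three cases, that this set cannot be entered from outside. The main case bounds the terms of the expansion separately (Lemma C.11). We study the slope of a step, and the convexity of a level curve takes the place of both the characterization and those bounds.

**Shared Observation** When $b_t<0$ and the loss does not rise from time $t-1$ to time $t$, we have $g_{t-1}|b_{t-1}|\ge g_t|b_t|$. This comparison appears in their proof of Lemma C.11, and it is what orders our two slopes.

**Global Structure** Their proof also determines the motion within each region, locates the region boundaries, bounds an escape time, and lists the possible routes between regions. None of these steps is needed here. One inequality places the three relevant iterates in a single quadrant, and the rest of the trajectory plays no role. In particular, iterates that land on a nullcline or at $q_t=0$ need no separate treatment.

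## 6 Conclusion and Future Directions

With one datapoint and coupled initialization, the loss can rise only during an initial stretch of training, because any later rise would require the trajectory to bend the wrong way. It would be interesting to know which uncoupled initializations keep this property, and whether the number of local maxima is bounded over all of them.

## A Model Analysis

### A.1 Reduction to the Plane

*Proof of Claim 4.1.* By (1) and induction, $u_t=q_t$ for all $t$. Hence $a_t=\|q_t\|_2^2\ge0$ and $a_{t+1}=(1+g_tb_t)^2a_t$, which is the second identity in (2). The first is the inner product of the update for $v$ with $y\mathbf{x}$. $\square$

### A.2 Proof of Theorem 4.3

We deduce the theorem first and then prove the supporting lemma.

*Proof of Theorem 4.3.* Suppose the loss has a local maximum at time $t$. Then $L_{t+1}<L_t$, so Lemma 4.2 and induction give $L_t>L_{t+1}\ge L_{t+2}\ge\cdots$. No later time is a local maximum. $\square$

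For intuition on the lemma, draw $b$ horizontally and $a$ vertically. At a rebound, the middle iterate lies on a convex branch of a hyperbola and its two neighbors lie on or above it, so the trajectory gets steeper. The update rule says that it gets flatter.

*Proof of Lemma 4.2.* Suppose instead that $z_{t-1}\le z_t$ and $z_{t+1}<z_t$. Since $b_{t+1}\ge b_t$ and $a_{t+1}\ge0$, (2) gives

$$
0>z_{t+1}-z_t\ge(a_{t+1}-a_t)\,b_t=g_ta_tb_t^2\,(2+g_tb_t).
$$

Thus $a_t>0$ and $g_tb_t<-2$, so $z_t<0$. All three margins are therefore negative, which means that $a_j>0>b_j$ for $j=t-1,t,t+1$. By (2), we have $b_{t-1}<b_t<b_{t+1}<0$, and the two steps have slopes

$$
\sigma_j=\frac{a_{j+1}-a_j}{b_{j+1}-b_j}=\frac{|b_j|\,\bigl(g_j|b_j|-2\bigr)}{s},\qquad j=t-1,\ t.
$$

**The slope decreases.** From $z_{t-1}\le z_t$ we get $g_{t-1}\ge g_t$. Also $|b_{t-1}|>|b_t|$ and $g_t|b_t|>2$. Hence $\sigma_{t-1}>\sigma_t$.

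**The slope increases.** For $j=t\pm1$, dividing $a_jb_j\le a_tb_t$ by $b_j<0$ gives $a_j\ge a_tb_t/b_j$. In other words, $(b_j,a_j)$ lies on or above the hyperbola $ab=z_t$. Subtracting $a_t$ gives

$$
a_j-a_t\ge\frac{a_t}{|b_j|}\,(b_j-b_t).
$$

Divide by $b_j-b_t$, which is negative for $j=t-1$ and positive for $j=t+1$. We obtain

$$
\sigma_{t-1}\le\frac{a_t}{|b_{t-1}|}<\frac{a_t}{|b_{t+1}|}\le\sigma_t,
$$

a contradiction. $\square$

### A.3 Proofs for Section 4.2

*Proof of Corollary 4.3.1.* The updates (1) hold with $g_t=-\eta_t\ell'(z_t)$. Beyond (1), the proofs above use three facts: the loss is strictly decreasing in the margin, $g_t>0$, and $z_{t-1}\le z_t$ implies $g_{t-1}\ge g_t$. The first two follow from $\ell'<0$. The third holds because $-\ell'$ and $(\eta_t)$ are both positive and nonincreasing. $\square$

*Proof of Claim 4.4.* For $\lambda>0$, take $\eta=1/\lambda$ and $(q_0,u_0,v_0)=\lambda\,(3/2,\,4/3,\,-3)$. By (1), the rescaled parameters $(Q,U,V)=(q,u,v)/\lambda$ evolve by

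$$
(Q,U,V)\mapsto(Q,U,V)+\frac{(UV,\ QV,\ QU)}{1+\exp(\lambda^3QUV)}.
$$

As $\lambda\to\infty$, this map converges to $F(Q,U,V)=(Q+UV,\ U+QV,\ V+QU)$, locally uniformly on the open set $\{QUV<0\}$. The orbit of $F$ begins as follows.

| $t$ | $Q$ | $U$ | $V$ | $QUV$ |
|:-:|:-:|:-:|:-:|:-:|
| 0 | $3/2$ | $4/3$ | $-3$ | $-6$ |
| 1 | $-5/2$ | $-19/6$ | $-1$ | $-95/12$ |
| 2 | $2/3$ | $-2/3$ | $83/12$ | $-83/27$ |
| 3 | $-71/18$ | $71/18$ | $233/36$ | less than $-100$ |
| 4 | $13987/648$ | $-13987/648$ | $-736/81$ | positive |

The product is negative for $t\le3$. By induction, the rescaled iterates at times $0,\dots,4$ therefore converge to these rows, and $z_t/\lambda^3$ converges to the last column. For all large $\lambda$, it follows that $z_0>z_1<z_2>z_3<z_4$. Equivalently, $L_0<L_1>L_2<L_3>L_4$. $\square$
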